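# Greedy Attains the Poisson Ratio for Only Two Concave Thiele Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A Thiele rule with non-increasing weights elects the $k$ candidates that maximize a sum of concave voter utilities. Rounding a linear program approximates this objective within the so-called Poisson ratio. Dudycz, Manurangsi, Marcinkowski and Sornat (2020) asked whether the greedy algorithm is strictly worse for $p$-Geometric and for rules that are not geometrically dominant. We construct elections showing that it is strictly worse for every such Thiele rule except Approval Voting and Approval Chamberlin-Courant. For Proportional Approval Voting, we prove that the ratio of greedy lies between $3/4$ and $0.784$; the previous bounds were $0.632$ and $0.787$. We also determine the ratio exactly for the utilities $j^d$ with $0<d<1$, and we determine its distance from $1$ up to a constant factor for all non-increasing weights. The results are unconditional and hold under any tie-breaking.

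## 1 Introduction

We study the greedy versions of the approval-based multiwinner rules of Thiele [1895]. Known as *sequential Thiele rules*, they fill the seats one at a time, always with a candidate who raises the total utility the most. They are fast and easy to explain, and adding a seat never removes a winner [Lackner and Skowron, 2023]. We ask how much utility they can lose.

**Thiele rules.** A rule is given by weights $1=w_1\ge w_2\ge\dots\ge0$. A voter who approves $j$ winners has utility $\varphi(j)=w_1+\dots+w_j$. The two extreme rules are Approval Voting (AV), with $\mathbf w=(1,1,\dots)$, and Approval Chamberlin-Courant (CC), with $\mathbf w=(1,0,\dots)$. Between them lie Proportional Approval Voting (PAV), with $w_j=1/j$, and $p$-Geometric, with $w_j=p^{j-1}$ and $0<p<1$.

We write $\gamma_{\mathbf w}$ for the worst-case approximation ratio of greedy, and we let
$$\alpha_{\mathbf w}=\min_{x\in\{1,2,\dots\}}\frac{\mathbb E[\varphi(\mathrm{Poi}(x))]}{\varphi(x)},\qquad \beta(q)=\frac{1-e^{-q}}{q},\quad \beta(0)=1 .$$

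**Related works.** Dudycz et al. [2020] showed that LP rounding achieves the *Poisson ratio* $\alpha_{\mathbf w}$ for geometrically dominant weights, i.e., when $w_jw_{j+2}\ge w_{j+1}^2$ for all $j$. They also proved that any better constant is NP-hard to achieve if $w_j\to0$. Barman et al. [2021] extended both statements to all non-increasing weights.

For greedy, Nemhauser et al. [1978] give $\gamma_{\mathbf w}\ge1-1/e$. The curvature bound of Conforti and Cornuéjols [1984] gives $\gamma_{\mathbf w}\ge\beta(1-\lim_j w_j)$, which is again $1-1/e$ when the weights tend to zero. We know of no better guarantee for PAV or $p$-Geometric. Related analyses concern the proportionality of sequential PAV [Skowron, 2021] and the reverse sequential rule [Papasotiropoulos, 2026].

In the other direction, Dudycz et al. [2020, Theorem 18] showed that every Thiele rule satisfies
$$\gamma_{\mathbf w}\le\beta(1-w_2).\tag{1}$$
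This separates greedy from LP rounding for PAV. For $p$-Geometric, however, the right-hand side equals $\alpha_{\mathbf w}$, and without geometric dominance it can exceed $\alpha_{\mathbf w}$. They left the separation open in these two cases, and they asked for the exact ratio of greedy for specific rules.

**Our contribution.** Our main result settles the separation question for all rules.

**Theorem 1.** *Let $\mathbf w$ be any non-increasing sequence other than AV and CC. Then $\gamma_{\mathbf w}<\alpha_{\mathbf w}$.*

For AV and CC the two ratios coincide. The proof starts from an election in which all candidates are always tied and greedy obtains the Poisson ratio. We then tilt the last candidates towards some voters who were served early and away from some who were served late. This keeps the greedy order valid and lowers the final score unless the weights are geometric. Geometric weights need a second construction.

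For PAV, the loss turns out to be small.

**Theorem 2.** *For PAV, $3/4\le\gamma_{\mathbf w}<0.784$. Moreover, $\gamma_{\mathbf w}>1-1/e$ for every geometrically dominant rule other than CC.*

Next, we give a sufficient condition and a necessary condition for (1) to be tight.

**Theorem 3.** *Let $q=1-w_2>0$, and consider the inequalities*
$$i\,w_{s+1}+\Big(\frac1{\beta(q)}-1\Big)\big(\varphi(s)-\varphi(i)\big)\ \ge\ w_2\,\varphi(i),\qquad 1\le i\le s.\tag{2}$$

*(a) If all of them hold, then $\gamma_{\mathbf w}=\beta(q)$. In particular, $\gamma_{\mathbf w}=\beta(2-2^d)$ for $\varphi(j)=j^d$ with $0<d<1$.*

*(b) If one of them with $i=s$ fails, then $\gamma_{\mathbf w}<\beta(q)$.*

For $i=s=2$, inequality (2) reads $2w_3\ge w_2+w_2^2$. This fails for $p$-Geometric, for Sainte-Laguë ($w_j=1/(2j-1)$), and for $w_j=j^{-p}$ with $p>0$. So (1) is not tight for any of these rules.

Finally, a single parameter determines the order of greedy's loss. Let
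$$\kappa_{\mathbf w}=\sup_{s\ge1}\Big(1-\frac{s\,w_{s+1}}{\varphi(s)}\Big).$$

**Theorem 4.** *Every non-increasing $\mathbf w$ satisfies $1/(1+\kappa_{\mathbf w})\le\gamma_{\mathbf w}\le1-\kappa_{\mathbf w}/64$. For $p$-Geometric, $\limsup_{p\to1}\gamma_{\mathbf w}<0.92$.*

Thus greedy keeps a constant loss for $p$-Geometric as $p\to1$, while the ratio of LP rounding tends to $1$. Table 1 collects the bounds for three rules.

| Rule | Previous range for $\gamma_{\mathbf w}$ | Our result | $\alpha_{\mathbf w}$ |
|---|---|---|---|
| PAV | $[0.632,\ 0.787]$ | $[0.75,\ 0.784)$ | $0.7965\ldots$ |
| $p$-Geometric | $[1-1/e,\ \beta(1-p)]$ | both ends excluded; below $0.92$ for $p$ near $1$ | $\beta(1-p)$ |
| $\varphi(j)=\sqrt j$ | $[0.632,\ 0.757]$ | $\beta(2-\sqrt2)=0.7568\ldots$ | $0.7731\ldots$ |

Table 1: Approximation ratios of greedy, compared with the Poisson ratio.

**Applications.** Greedy produces a ranking that does not depend on $k$. By Theorem 2, every prefix of the sequential PAV ranking has at least $3/4$ of the best PAV score for its length.

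Our results also hold for the OWA-Winner problem [Skowron et al., 2016], where voter $v$ has a utility $u_{v,c}\ge0$ for each candidate $c$. Her value for a committee $W$ is $\int_0^\infty\varphi(|\{c\in W:u_{v,c}>y\}|)\,dy$. Such an instance therefore has the same scores, and the same greedy runs, as a weighted approval election.

**Organisation of the paper.** Section 2 fixes notation. Section 3 proves the guarantees in Theorems 2–4. Section 4 constructs the hard elections for all four theorems.

## 2 Preliminaries

An election consists of voters $V$, candidates $C$, and a ballot $A_v\subseteq C$ for each $v\in V$. The score of $W\subseteq C$ is $\mathrm{scr}(W)=\sum_v\varphi(|A_v\cap W|)$. The *marginal* of $c\notin W$ is
$$\mathrm{scr}(W\cup\{c\})-\mathrm{scr}(W)=\sum_{v:\,c\in A_v}w_{|A_v\cap W|+1}.$$
It does not increase as $W$ grows.

A *greedy run* is a sequence $c_1,\dots,c_k$ in which each $c_t$ has the largest marginal with respect to $S_{t-1}=\{c_1,\dots,c_{t-1}\}$. We denote this marginal by $g_t$. The ratio $\gamma_{\mathbf w}$ is the infimum of $\mathrm{scr}(S_k)/\mathrm{scr}(O)$ over all elections, all $k$, all greedy runs, and all committees $O$ of size $k$ with positive score. Lemma 7 shows that tie-breaking does not affect it.

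Given $O$, let $R_t$ be the sum of the marginals of the candidates in $O\setminus S_t$:
$$R_t=\sum_v|A_v\cap(O\setminus S_t)|\cdot w_{|A_v\cap S_t|+1}.$$

We extend $\varphi$ linearly between integers, with $\varphi(0)=0$. By concavity, for every integer $s\ge0$ and every $a\ge0$,
$$\varphi(a)\le\varphi(s)+(a-s)\,w_{s+1}.\tag{3}$$

We write $H_j$ for the $j$-th harmonic number, and $\mathrm{Poi}$ and $\mathrm{Bin}$ for Poisson and binomial variables. The minimum defining $\alpha_{\mathbf w}$ exists: the ratio is at most $1$, and it tends to $1$ as $x\to\infty$ because $\varphi(j)\ge\varphi(x)\min\{j/x,1\}$.

## 3 Approximation Guarantees

Fix a greedy run and a committee $O\ne S_k$ of size $k$. Following Conforti and Cornuéjols [1984], we distinguish steps by whether they select a member of $O$. Step $t$ is a *hit* if $c_t\in O$ and a *miss* otherwise. As in dual fitting [Jain et al., 2003], we take a weighted sum of the greedy inequalities and then bound it voter by voter.

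### Step 1: Weighting the Greedy Inequalities

**Lemma 5.** *Let $\rho,\sigma>0$, let $\pi:[0,1]\to[0,1/\rho)$ be non-increasing, and put*
$$\Theta(\ell)=\int_0^\ell\frac{\rho\,du}{1-\rho\pi(u)}.$$
*Suppose that*
$$\Theta(1)\le1\quad\text{and}\quad 1-\Theta(\ell)\big(1-\rho\pi(\ell)\big)\ge\rho\sigma(1-\ell)\ \text{ for all }\ell\in[0,1].\tag{4}$$
*Then there are $0=\ell_0\le\ell_1\le\dots\le\ell_k=1$ such that*
$$\frac{\mathrm{scr}(S_k)}{\rho}\ \ge\ \sum_{t=1}^k(\ell_t-\ell_{t-1})R_{t-1}+\sum_{t\text{ miss}}\pi(\ell_t)g_t+\sum_{t\text{ hit}}\sigma(1-\ell_t)g_t.\tag{5}$$

*Proof.* Let $r_t=|O\setminus S_t|\ge1$ and $\theta_t=|S_t\setminus O|/r_t$, so that $\theta_0=0$ and $\theta_k=1$. The increment $\theta_t-\theta_{t-1}$ equals $1/r_{t-1}$ at a miss and $\theta_t/r_{t-1}$ at a hit.

Define $\ell_t$ by $\Theta(\ell_t)=\min\{\theta_t,\Theta(1)\}$, and let $\lambda_t=1-\rho\pi(\ell_t)\in(0,1]$. The integrand of $\Theta$ is non-increasing, so $\rho(\ell_t-\ell_{t-1})\le\lambda_t(\theta_t-\theta_{t-1})$. The greedy choice gives $R_{t-1}\le r_{t-1}g_t$. Hence
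$$g_t-\rho(\ell_t-\ell_{t-1})R_{t-1}\ \ge\ \begin{cases}(1-\lambda_t)g_t=\rho\pi(\ell_t)g_t&\text{at a miss,}\\ (1-\lambda_t\theta_t)g_t&\text{at a hit.}\end{cases}$$
We have $1-\lambda_t\theta_t\ge\rho\sigma(1-\ell_t)$. This is trivial if $\ell_t=1$, and otherwise it is (4), since then $\theta_t=\Theta(\ell_t)$. Summing over $t$ gives (5). $\square$

### Step 2: The Share of One Voter

Assume in Steps 2 and 3 that all weights are positive. We choose a function $f$ with $0\le f(z)\le\min\{z,1\}$ and set
$$\pi(\ell)=\sup_{z\ge0}\big(f(z)-\ell z\big).$$

**Lemma 6.** *Suppose that $\rho<1$ and that (4) holds. Let $\Psi(j,o)$, for integers $j,o\ge0$, satisfy $\Psi(0,o)=\varphi(o)$ and $\Psi(j,o)\le o\,w_{j+1}$. Suppose also that for all $j\ge1$ and $o\ge0$, with $z=o(1-w_{j+1}/w_j)$,*
$$\Psi(j-1,o)-\Psi(j,o)\le w_jf(z),\tag{6}$$
$$\Psi(j-1,o+1)-\Psi(j,o)\le w_j\min\{\sigma,1+z\}.\tag{7}$$
*Then $\gamma_{\mathbf w}\ge\rho$.*

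*Proof.* The first sum in (5) equals $R_k+\sum_t\ell_t(R_{t-1}-R_t)$. We split the right-hand side of (5) among the voters. Say that $v$ is in state $(j,o)$ after step $t$ if she approves $j$ members of $S_t$ and $o$ members of $O\setminus S_t$. Her share has three parts.

- A miss that she approves moves her from $(j-1,o)$ to $(j,o)$. It contributes $w_j(\pi(\ell_t)+\ell_tz)\ge w_jf(z)$.
- A hit that she approves moves her from $(j-1,o+1)$ to $(j,o)$. It contributes $w_j(\sigma(1-\ell_t)+\ell_t(1+z))\ge w_j\min\{\sigma,1+z\}$.
- Her final state $(j,o)$ contributes $o\,w_{j+1}\ge\Psi(j,o)$ to $R_k$.

By telescoping, her share is at least $\Psi(0,|A_v\cap O|)=\varphi(|A_v\cap O|)$. $\square$

We can now prove the second sentence of Theorem 2. Let $\mathbf w$ be geometrically dominant with $w_2>0$, and take
$$\Psi(j,o)=\varphi(j+o)-\varphi(j),\qquad f(z)=\min\{z,1-e^{-z/w_2}\},\qquad\sigma=1.$$
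The left-hand side of (7) is $w_j$, so (7) holds. The left-hand side of (6) is $w_j-w_{j+o}\le w_j(1-r^o)$, where $r=w_{j+1}/w_j\ge w_2$. Since $1-r^o\le z$ and $\ln r\ge-(1-r)/w_2$, inequality (6) holds too.

For $\rho=1-1/e$, the function $1-\ell$ in place of $\pi$ would give $\Theta(1)=1$. Our $f$ is continuous with $f(1)<1$, so $\pi(\ell)<1-\ell$ on $(0,1)$. Hence $\Theta(1)\le1$ for some $\rho\in(1-1/e,1)$. The integrand of $\Theta$ is at least $\rho$, so $\Theta(1)\le1$ implies
$$\Theta(\ell)\le1-\rho(1-\ell).\tag{8}$$
This gives the second half of (4), and therefore $\gamma_{\mathbf w}>1-1/e$.

### Step 3: A Potential for PAV

For PAV we have $z=o/(j+1)$. Take $\rho=3/4$, $\sigma=9/8$ and
$$f(z)=\min\Big\{z,\ 1-\frac4{6z+5}\Big\}.$$
The two branches meet at $z=1/2$. Maximizing $f(z)-\ell z$ gives
$$\pi(\ell)=\begin{cases}1+5\ell/6-\sqrt{8\ell/3}&\text{if }\ell\le3/8,\\ (1-\ell)/2&\text{if }\ell\ge3/8.\end{cases}$$
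Substituting $\ell=3y^2/8$ on the first range, we get
$$\Theta(1)=\int_0^1\frac{36y\,dy}{16+48y-15y^2}+4\ln\frac87=0.4627\ldots+0.5341\ldots<1 .$$
Let $\Lambda=\rho(1-\ell)\le3/4$. By (8) and $\pi(\ell)\ge f(1/2)-\ell/2=(1-\ell)/2$,
$$1-\Theta(\ell)(1-\rho\pi(\ell))\ge1-(1-\Lambda)(1-\Lambda/2)=\Lambda(3-\Lambda)/2\ge\tfrac98\Lambda .$$
Thus (4) holds.

Our potential is $\Psi(j,o)=H_{j+o}-H_j+B(j,o)$, where
$$B(j,o)=\frac{o-1}{(j+o)(3o+j+4)}\quad\text{for }j,o\ge1,$$
and $B(j,o)=0$ if $j=0$ or $o=0$. Clearly $\Psi(0,o)=H_o$. Write $N=j+o$ and $D=3o+j+4$.

*Inequality (7).* Its left-hand side is $1/j+B(j-1,o+1)-B(j,o)$. If $j=1$ or $o=0$, this is at most $1/j$. Otherwise,
$$j\big(B(j-1,o+1)-B(j,o)\big)=\frac jN\Big(\frac o{D+2}-\frac{o-1}D\Big)\le\frac j{N(D+2)}\le\frac j{(j+1)(j+9)}.$$
The last expression is at most $\min\{z,1/8\}$, as required.

*Inequality (6).* It is trivial for $o=0$. For $j=1$ and $o\ge1$, its left-hand side is
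$$\frac o{o+1}-\frac{o-1}{(o+1)(3o+5)}=1-\frac4{3o+5}=f(z).$$
For $j\ge2$ and $o\ge1$, the left-hand side multiplied by $j$ equals
$$\frac oN+\frac{j(o-1)}N\,Q,\qquad\text{where }Q=\frac1{D(D-1)}+\frac1{(N-1)(D-1)}.$$
We compare this with each branch of $f$. For the first branch, $z-o/N=o(o-1)/(N(j+1))$. The case $o=1$ is immediate, and for $o\ge2$ it suffices that $Q\le2/(j(j+1))$, which is clear.

For the second branch,
$$1-\frac4{6z+5}-\frac oN=\frac{2o(j-2)+j(j+1)}{N(6o+5j+5)}\ge\frac jN\cdot\frac1{2o+5}.$$
So we need $(o-1)(2o+5)Q\le1$. As $Q$ decreases in $j$, we may take $j=2$. Then
$$(o-1)(2o+5)Q=\frac{(o-1)(2o+5)(4o+7)}{(o+1)(3o+5)(3o+6)}=\frac{8o^3+26o^2+o-35}{9o^3+42o^2+63o+30}\le1 .$$

Finally, $\Psi(j,o)\to0$ as $j\to\infty$. Summing (6) therefore gives $\Psi(j,o)\le\sum_{i>j}o/(i(i+1))=o/(j+1)$. Lemma 6 applies and yields $\gamma_{\mathbf w}\ge3/4$.

### Step 4: Exact Ratios

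We prove Theorem 3(a). By (1), only the guarantee is needed. Use Lemma 5 with $\rho=\beta(q)$, $\sigma=1/\rho$ and $\pi(\ell)=q(1-\ell)$.

Write $\lambda=1-\rho\pi(\ell)$. Integration gives $\lambda=e^{-q(1-\Theta(\ell))}$, so $\Theta(1)=1$. Since $\beta$ is decreasing,
$$\rho\ell=\frac{\lambda-e^{-q}}q=\lambda\,\Theta(\ell)\,\beta(q\Theta(\ell))\ge\lambda\,\Theta(\ell)\,\rho .$$
This is the second half of (4).

Because $1-\ell_u=\sum_{t>u}(\ell_t-\ell_{t-1})$, the right-hand side of (5) is a convex combination of the quantities
$$R_t+q\sum_{u\le t,\ u\text{ miss}}g_u+\frac1\rho\sum_{u\le t,\ u\text{ hit}}g_u\qquad(0\le t<k).$$
We show that each is at least $\mathrm{scr}(O)$. Consider a voter who approves $a$ members of $O$ and $s$ members of $S_t$, of which $i$ are misses. She gains at most $\varphi(i)$ from the misses, and $q\le1/\rho$. So she contributes at least
$$(a-s+i)w_{s+1}+q\varphi(i)+\frac{\varphi(s)-\varphi(i)}\rho .$$
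By (2), which also holds for $i=0$, this is at least $\varphi(s)+(a-s)w_{s+1}$. By (3), it is at least $\varphi(a)$. Hence $\gamma_{\mathbf w}\ge\beta(q)$.

It remains to check (2) for $\varphi(j)=j^d$, where $q=2-2^d$. The numbers $E_s=sw_{s+1}/\varphi(s)=s((1+1/s)^d-1)$ increase with $s$, and $E_1=w_2$. This settles $i=s$.

For $i<s$, put $x=s/i$ and divide (2) by $i^d$. Since $E_s\ge E_2$ and $1/\beta(q)\ge1+q/2$, it suffices to prove
$$E_2x^{d-1}+\tfrac q2x^d\ \ge\ w_2+\tfrac q2=2^{d-1}.$$
By the weighted AM–GM inequality, the left-hand side is at least $2^{d-1}e^{d\,h_1(d)+(1-d)h_2(d)}$, where
$$h_1(d)=\ln\frac{E_2}d=\ln\Big(2\int_1^{3/2}y^{d-1}dy\Big),\qquad h_2(d)=\ln\frac q{1-d}=\ln\Big(2\int_{1/2}^1y^{-d}dy\Big).$$
Both functions are convex by Hölder's inequality. Moreover, $h_1(1)=h_2(0)=0$, $h_1'(1)=3\ln\frac32-1<0.22$, and $h_2'(0)=1-\ln2>0.3$. Using these two tangents, the exponent is at least $d(1-d)(0.3-0.22)\ge0$.

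### Step 5: A Bound for All Rules

We prove the guarantee in Theorem 4 by an exchange argument. Suppose that voter $v$ approves $s_v$ members of $S_k$, of which $i_v$ are misses. By (3),
$$\mathrm{scr}(O)\le\mathrm{scr}(S_k)+R_k-\sum_vi_vw_{s_v+1}.$$
There are $|O\setminus S_k|$ misses, and each gains at least the final marginal of any member of $O\setminus S_k$. So $R_k\le\sum_{t\text{ miss}}g_t\le\sum_v\varphi(i_v)$. Also,
$$\varphi(i_v)-i_vw_{s_v+1}\le\varphi(s_v)-s_vw_{s_v+1}\le\kappa_{\mathbf w}\varphi(s_v).$$
Together these give $\mathrm{scr}(O)\le(1+\kappa_{\mathbf w})\,\mathrm{scr}(S_k)$.

## 4 Hard Instances

We now prove the upper bounds on $\gamma_{\mathbf w}$. Theorem 1 follows from Section 4.2 for non-geometric weights and from Section 4.3 for geometric weights.

### 4.1 Auxiliary Lemmas

A *weighted election* gives each ballot a non-negative real weight, by which its utility is multiplied. We often describe a group of voters by its total weight and a random ballot.

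**Lemma 7.** *Consider a greedy run in a weighted election and a committee $O$ of size $k$ with positive score. For every $\epsilon>0$, there is an unweighted election in which this run is the only greedy run and $\mathrm{scr}(S_k)/\mathrm{scr}(O)$ changes by at most $\epsilon$.*

*Proof.* For each $t$, add a voter of weight $(k+1-t)\zeta$ who approves only $c_t$, where $\zeta>0$ is small. Every greedy choice becomes strict. These finitely many strict inequalities survive when the weights are replaced by nearby rationals. Now clear denominators. $\square$

The next lemma provides the direction in which we perturb the tied election.

**Lemma 8.** *Suppose that $\mathbf w$ is not AV, CC or $p$-Geometric. Then there is a finitely supported real sequence $(e_s)_{s\ge0}$ with*
$$\sum_se_s\le0,\qquad\sum_se_sw_{s+1}=0,\qquad\sum_se_sw_{s+2}<0.$$

*Proof.* If $(w_{s+2})_s$ is not a linear combination of $(1)_s$ and $(w_{s+1})_s$, take a finitely supported $e$ orthogonal to the latter two sequences but not to the first, and choose its sign.

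Otherwise, $w_{s+2}=aw_{s+1}+b$ for all $s\ge0$. Let $w_\infty=\lim_jw_j<1$. Then $w_{s+1}-w_\infty=a^s(1-w_\infty)$, so $0\le a<1$ and $w_2<1$. We have $w_\infty>0$, since otherwise $\mathbf w$ would be CC or $p$-Geometric. Hence $b=(1-a)w_\infty>0$. Take $e_0=w_2$, $e_1=-1$, and all other entries zero. The three sums are $w_2-1$, $0$ and $b(w_2-1)$. $\square$

### 4.2 Non-Geometric Weights

Let $e$ be given by Lemma 8, and let $x$ attain the minimum in $\alpha_{\mathbf w}$. The function $F(j)=\sum_se_sw_{s+1+j}$ is bounded, with $F(0)=0$ and $F(1)<0$. So there is a rational $\delta\in(0,1)$ such that
$$\mathbb E[F(\mathrm{Poi}(xy))]<0\qquad\text{for all }0<y\le\delta.\tag{9}$$

**The construction.** Take a large $k$ and split $\{1,\dots,k\}$ into consecutive blocks $I_1,I_2,I_3$ of integer lengths $(1-\delta)k/2$, $(1-\delta)k/2$ and $\delta k$. The candidates are $c_1,\dots,c_k$ and a separate set $O$ of $k$ candidates.

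The voters have total weight $1$. A random voter approves a uniformly random $x$-subset of $O$, independently of the rest of her ballot. She decides on $c_1,c_2,\dots$ in order. Let $X_t$ be the number of candidates she approves in $S_t$.

For $t\in I_3$ and $e_s\ne0$, let $\mathcal E_{s,t}$ be the event that $X_{t-1}=s$ and that these $s$ approvals all lie

- in block $I_1$, if $e_s>0$;
- in block $I_2$, if $e_s<0$.

For fixed $t$, these events are disjoint. Given her earlier decisions, the voter approves $c_t$ with probability
$$\frac xk+\frac{\eta\,e_s}{k\,\mathbb P[\mathcal E_{s,t}]}\quad\text{if }t\in I_3\text{ and }\mathcal E_{s,t}\text{ holds},$$
and with probability $x/k$ in all other cases.

To choose $\eta$, suppose that all probabilities used before step $t$ lie in $[0,2x/k]$. Then
$$\mathbb P[\mathcal E_{s,t}]\ge\binom{|I_1|}s\Big(\frac xk\Big)^s\Big(1-\frac{2x}k\Big)^k\ge\xi$$
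for a constant $\xi>0$ and all large $k$. Set $\eta=\xi/\max_s|e_s|$. By induction, all probabilities lie in $[0,2x/k]$, so the election is well defined. Note that $\eta$ does not depend on $k$.

**The greedy run.** After $u$ steps, every member of $O$ has marginal $M_u=\frac xk\mathbb E[w_{X_u+1}]$. So does every $c_t$ with $t>u$ and $t\notin I_3$. For $t>u$ in $I_3$, the marginal of $c_t$ is
$$M_u+\frac\eta k\sum_se_s\,\mathbb E[w_{X_u+1}\mid\mathcal E_{s,t}].$$
The sum is never positive:

- If $u\le|I_1|$, then $X_u=0$ in every term with $e_s<0$. The sum is at most $\sum_se_s\le0$.
- If $u>|I_1|$, then $X_u=s$ in every term with $e_s>0$, and $X_u\le s$ in the others. The sum is at most $\sum_se_sw_{s+1}=0$.

For $t=u+1$ we have $X_u=s$ in every term, and the sum is exactly $0$. Thus $c_{u+1}$ has marginal $M_u$, which is the largest, and $c_1,\dots,c_k$ is a greedy run.

**The score.** Let $B_t\sim\mathrm{Bin}(k-t,x/k)$ be independent of the voter, and put $Y_t=\mathbb E[\varphi(X_t+B_t)]$. Then $Y_0=\mathbb E[\varphi(\mathrm{Bin}(k,x/k))]$ and $Y_k=\mathrm{scr}(S_k)$.

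The quantities $Y_{t-1}$ and $Y_t$ differ only in the probability of approving $c_t$. Hence $Y_t-Y_{t-1}$ equals $\frac\eta k\mathbb E[F(B_t)]$ for $t\in I_3$, and $0$ otherwise. Letting $k\to\infty$ and using (9),
$$\mathrm{scr}(S_k)\to\mathbb E[\varphi(\mathrm{Poi}(x))]+\eta\int_0^\delta\mathbb E[F(\mathrm{Poi}(xy))]\,dy\ <\ \alpha_{\mathbf w}\,\varphi(x).$$
Since $\mathrm{scr}(O)=\varphi(x)$, Lemma 7 gives $\gamma_{\mathbf w}<\alpha_{\mathbf w}$.

### 4.3 Geometric Weights and Proof of Theorem 3(b)

Let $q=1-w_2>0$, and suppose that $\Delta=w_2\varphi(s)-sw_{s+1}>0$ for some $s$. In particular, $w_2>0$. We show that $\gamma_{\mathbf w}<\beta(q)$. For $p$-Geometric, the hypothesis holds with $s=2$, and $\alpha_{\mathbf w}=\beta(q)$ [Dudycz et al., 2020]. So this also completes the proof of Theorem 1.

**The construction.** Choose a rational $\tau>0$, and then $\mu>0$, such that
$$(1-2s\tau)\Delta/e>2s^2\tau,\qquad\mu\le\tau^2qw_2,\qquad(1+s\mu)\beta(q)<1.$$
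Take a large $k$ with $\tau k$ an integer. The candidates are again $c_1,\dots,c_k$ and a separate set $O$ of size $k$. For $i=1,\dots,s$, define the window $J_i=\{t:(2i-2)\tau k<t\le(2i-1)\tau k\}$. There are two groups of voters.

- *Special* voters have total weight $\mu$. Each approves $s$ members of $O$ and one uniformly random $c_t$ from every window.
- *Ordinary* voters have total weight $1$. Each approves one member of $O$ and at most one $c_t$.

Approvals in $O$ are uniform and independent of the rest of the ballot. Thus every member of $O$ has marginal $R_t/k$ after $t$ steps. For $t=1,2,\dots$ in turn, we give $c_t$ exactly enough previously unused ordinary voters to make its marginal at step $t$ equal to $R_{t-1}/k$.

This is possible. The special voters contribute at most $\mu/(\tau k)\le w_2/k$ to that marginal, and $R_{t-1}\ge w_2$. Also, the used ordinary weight $U_t$ satisfies $U_t-U_{t-1}\le(1+s\mu-qU_{t-1})/k$. So it stays below $(1+s\mu)\beta(q)+o(1)<1$.

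**The greedy run.** Let $u\le t$. We need the marginal of $c_t$ at step $u$ to be at most $R_{u-1}/k$. If that marginal does not change between steps $u$ and $t$, this holds because $R$ is non-increasing.

Otherwise, $t\in J_i$ and $u\le\max J_{i-1}$ for some $i$, and the marginal falls by at most $\mu/(\tau k)$. Between these two windows lie $\tau k$ steps that serve only ordinary voters. Each lowers $R$ by at least $qw_2/k$. Hence $R_{u-1}-R_{t-1}\ge\tau qw_2\ge\mu/\tau$, which suffices.

**The score.** Let $G_t=\mathrm{scr}(S_t)$, and let $X_t$ be the number of members of $S_t$ approved by a random special voter. The ordinary voters contribute exactly $1$ to $R_t+qG_t$. Since $\mathrm{scr}(O)=1+\mu\varphi(s)$,
$$R_t+qG_t=\mathrm{scr}(O)-\mu\Delta_t,\qquad\text{where }\Delta_t=\mathbb E[\varphi(s)-sw_{X_t+1}-q\varphi(X_t)].$$
We always have $\Delta_t\ge-s$, and $\Delta_t=\Delta$ for $t\ge2s\tau k$. Solving the recurrence $G_{t+1}=G_t+R_t/k$ gives
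$$G_k=\frac1k\sum_{t=0}^{k-1}\Big(1-\frac qk\Big)^{k-1-t}\big(\mathrm{scr}(O)-\mu\Delta_t\big).$$
All the powers lie in $[1/e,1]$. Therefore
$$\limsup_{k\to\infty}G_k\le\beta(q)\,\mathrm{scr}(O)-\mu\big((1-2s\tau)\Delta/e-2s^2\tau\big)<\beta(q)\,\mathrm{scr}(O).$$
This proves Theorems 1 and 3(b).

### 4.4 An Explicit Election for PAV

We tune the previous construction. Let $k$ be even. Ordinary voters have total weight $6$ and approve one member of $O$. Special voters have total weight $1$ and approve two. Thus $\mathrm{scr}(O)=15/2$ and $R_0=8$. As before, $c_t$ has marginal exactly $R_{t-1}/k$ at step $t$. There are three phases.

1. Each candidate takes previously unused special voters, until none remain. The last such candidate is topped up with ordinary voters.
2. Each special voter approves one of the next $k/2$ candidates, uniformly and independently of her other approvals. These candidates are topped up with unused ordinary voters.
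3. The remaining candidates take only unused ordinary voters.

A candidate of phase 1 or 3 keeps its marginal until it is selected. Now consider $c_t$ in phase 2 at a step $u\le t$, and let $y$ be the weight of special voters who approve no member of $S_{u-1}$. The marginal of $c_t$ is then $(R_{t-1}+y)/k$. If $y>0$, then $R_{u-1}=7+y$ and $R_{t-1}\le7$. In every case the marginal is at most $R_{u-1}/k$, so $c_1,\dots,c_k$ is a greedy run.

In phase 1, every step but the last multiplies $R$ by $1-1/k$. The phase takes $k\ln\frac87+O(1)$ steps and ends with $R=7-O(1/k)$.

A step of phase 2 lowers $R$ by $\frac2{3k}+\frac{R-1}{2k}$, so it multiplies $R+\frac13$ by $1-\frac1{2k}$. A step of phase 3 multiplies $R$ by $1-\frac1{2k}$. Hence
$$R_k\to\sqrt{\tfrac87}\cdot\frac{22e^{-1/2}-e^{-1/4}}3=4.4774\ldots$$
If $U$ is the used ordinary weight, then $R_k=6-U/2+2/3$. So $U\to4.378\ldots$, and the supply of ordinary voters is sufficient. The ratio is $(U+3/2)/(15/2)\to0.7837\ldots$, which completes the proof of Theorem 2.

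### 4.5 Proof of the Upper Bounds in Theorem 4

In the last construction, greedy commits to candidates that a larger optimal committee would drop. The same effect separates forward stagewise regression from the Lasso [Efron et al., 2004].

Take integers $1\le y\le s$, let $k=2s$, and start with two voters of weight $1$. There are $y$ *joint* candidates approved by both. Each of the two voters also approves $s$ *single* candidates of her own. Every single candidate has an additional supporter of weight $w_y$ who approves nobody else.

Since $2w_j\ge w_j+w_y$ for $j\le y$, greedy may begin with all the joint candidates. By concavity, it then ends with score at most $2\varphi(s+y/2)+(2s-y)w_y$. The single candidates together score $2\varphi(s)+2sw_y$. Therefore
$$1-\gamma_{\mathbf w}\ \ge\ \frac{yw_y-2\big(\varphi(s+y/2)-\varphi(s)\big)}{2\varphi(s)+2sw_y}\ \ge\ \frac{y(w_y-w_{s+1})}{2\varphi(s)+2sw_y}.\tag{10}$$

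For $p$-Geometric, take $y=\lfloor1/(1-p)\rfloor$ and $s=3y$. As $p\to1$, the middle expression tends to
$$\frac{e^{-1}-2(e^{-3}-e^{-7/2})}{2(1-e^{-3})+6e^{-1}}=0.08002\ldots>0.08 .$$

For a general rule, assume $\kappa=\kappa_{\mathbf w}>0$ and put $K=\kappa/2\le1/2$. Let $s$ be the smallest index with $\delta:=1-sw_{s+1}/\varphi(s)>K$. Put $y=\lfloor s/2\rfloor+1$ and $X=s(w_y-w_{s+1})/\varphi(s)$. By (3) and the minimality of $s$,
$$\delta\varphi(s)\le\varphi(y-1)-(y-1)w_y+X\varphi(s)\le K\varphi(y-1)+X\varphi(s).$$
Also, $\varphi(y-1)\le\varphi(s)-\frac s2w_{s+1}=\frac{1+\delta}2\varphi(s)$. It follows that
$$X\ge\delta-\frac{K(1+\delta)}2\ge\frac{K(1-K)}2\ge\frac\kappa8 .$$
Since $y\ge s/2$ and $sw_y=(1-\delta+X)\varphi(s)$, inequality (10) gives
$$1-\gamma_{\mathbf w}\ge\frac X{4(2-\delta+X)}.$$
The right-hand side increases in $X$. At $X=\kappa/8<\delta$ it is at least $\kappa/64$. This completes the proof of Theorem 4.

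## 5 Conclusion

Among Thiele rules with non-increasing weights, greedy attains the Poisson ratio only for AV and CC. For PAV it comes within $0.047$ of that ratio. Several questions remain.

**Exact ratios for PAV and $p$-Geometric.** We have not determined these values. Section 3 compares each greedy choice only with members of $O$. The constructions must satisfy more, since each choice also has to beat all later greedy choices. Using these extra inequalities may raise the guarantee for PAV well above $3/4$.

**Tightness of (1).** Theorem 3 leaves open the rules that satisfy (2) for all $i=s$ but violate it for some $i<s$. The inequalities with $i<s$ arise only from hits. Does $\gamma_{\mathbf w}\ge\beta(\kappa_{\mathbf w})$ always hold? If so, (1) is tight exactly when $\kappa_{\mathbf w}=1-w_2$.

## References

[Barman et al., 2021] Siddharth Barman, Omar Fawzi, and Paul Fermé. Tight Approximation Guarantees for Concave Coverage Problems. In *STACS*, 2021. arXiv:2010.00970.

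[Conforti and Cornuéjols, 1984] Michele Conforti and Gérard Cornuéjols. Submodular Set Functions, Matroids and the Greedy Algorithm: Tight Worst-Case Bounds and Some Generalizations of the Rado-Edmonds Theorem. *Discret. Appl. Math.*, 7(3):251–274, 1984.

[Dudycz et al., 2020] Szymon Dudycz, Pasin Manurangsi, Jan Marcinkowski, and Krzysztof Sornat. Tight Approximation for Proportional Approval Voting. In *IJCAI*, 2020.

[Efron et al., 2004] Bradley Efron, Trevor Hastie, Iain Johnstone, and Robert Tibshirani. Least Angle Regression. *Ann. Statist.*, 32(2):407–499, 2004.

[Jain et al., 2003] Kamal Jain, Mohammad Mahdian, Evangelos Markakis, Amin Saberi, and Vijay V. Vazirani. Greedy Facility Location Algorithms Analyzed Using Dual Fitting with Factor-Revealing LP. *J. ACM*, 50(6):795–824, 2003.

[Lackner and Skowron, 2023] Martin Lackner and Piotr Skowron. *Multi-Winner Voting with Approval Preferences*. Springer, 2023.

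[Nemhauser et al., 1978] George L. Nemhauser, Laurence A. Wolsey, and Marshall L. Fisher. An Analysis of Approximations for Maximizing Submodular Set Functions - I. *Math. Program.*, 14(1):265–294, 1978.

[Papasotiropoulos, 2026] Georgios Papasotiropoulos. Reverse Sequential Proportional Approval Voting Rule: Proportionality and Approximation Guarantees. arXiv:2609.35331, 2026.

[Skowron, 2021] Piotr Skowron. Proportionality Degree of Multiwinner Rules. In *EC*, 2021. arXiv:1810.08799.

[Skowron et al., 2016] Piotr Skowron, Piotr Faliszewski, and Jérôme Lang. Finding a Collective Set of Items: From Proportional Multirepresentation to Group Recommendation. *Artif. Intell.*, 241:191–216, 2016.

[Thiele, 1895] Thorvald Thiele. Om Flerfoldsvalg. In *Oversigt over det Kongelige Danske Videnskabernes Selskabs Forhandlinger*, pages 415–441, 1895.
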